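# Gradient descent learns nonlinear dynamic systems: optimal rates for residual DeepONets with a time-discounted loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Universal approximation theorems show that operator networks can represent the solution operator of a nonlinear differential equation. They do not show that training finds it. We prove that stochastic gradient descent (SGD) does find it, for a DeepONet with a residual branch net and a fixed trunk net, when the square loss is discounted exponentially in time. The horizon is fixed. The inputs are bounded and resolved by the sensors, and their distribution is otherwise arbitrary. Each of $n$ trajectories reveals its state at one uniformly random time.

For sufficiently smooth vector fields, plain SGD on all weights of a ReLU branch net of polynomial size has mean squared test error $O(n^{-1/2})$, averaged over the iterates. Without noise the error is $O(n^{-1})$. For vector fields that are only Lipschitz in the $d$ state and input variables, projected or clipped SGD on the outer weights of trigonometric blocks has error $O(n^{-2/(d+2)})$ if $d\ge3$ and $O(\sqrt{\log n/n})$ if $d=2$. The dependence on time may be arbitrary, and over these classes the rates with noise are minimax optimal, including the logarithm. Kernel methods converge at best logarithmically on the same classes. For continuous-depth models, we also treat smooth higher-order equations with unobserved derivatives, and diffusion-reaction equations with unknown diffusivity and unknown smooth reaction.

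## 1 Introduction

Chen and Chen [1] proved that neural networks approximate every continuous nonlinear operator on a compact set. Lu, Jin and Karniadakis [2] turned this theorem into the DeepONet and used it to identify dynamic systems and a diffusion-reaction equation. They stressed that the total error consists of approximation, optimization and generalization errors, and that the theorem controls only the first. We control all three for the dynamic systems they considered, and determine the optimal rate of the total error.

The system is

$$s'(t)=g(s(t),u(t),t),\qquad s(0)=0,\qquad t\in[0,1], \tag{1}$$

with state $s(t)\in\mathbb R^K$ and a piecewise continuous input $u:[0,1]\to[-1,1]^q$. Put $d=K+q$, and let $G:u\mapsto s$ be the solution operator. For an integer $r\ge1$, let $\mathcal G_r(L)$ consist of the measurable $g$ such that $|g(0,0,t)|\le L$ and all weak derivatives in $z=(s,u)\in\mathbb R^d$ of orders $1,\dots,r$ are bounded by $L$. No regularity in $t$ is required. The case $r=1$ corresponds to the Lipschitz assumption of [2, Theorem 2].

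Inputs are drawn from an arbitrary law $\mu$. As in the ODE experiments of [2], each input is labelled by the state at a single time $y$, which we take uniform on $[0,1]$. The label may carry centered noise of variance at most $\nu^2$. The test error of an operator $F$ and the resolution of $m$ equispaced sensors are

$$\operatorname{MSE}(F)=\mathbb E|F(u)(y)-G(u)(y)|^2,\qquad \kappa(m,\mu)^2=\frac1{m^2}+\mathbb E\Big(\int_0^1|u(t)-u(\lfloor mt\rfloor/m)|\,dt\Big)^2 .$$

We always have $\kappa\to0$ as $m\to\infty$, and $\kappa=O(m^{-\alpha})$ for uniformly $\alpha$-Hölder inputs. The network and the SGD iterates $\theta^i$ are defined in Section 2. The loss of a sample observed at time $y$ has weight $e^{-\Lambda y}$.

**Theorem 1 (Learning theorem for dynamic systems).** *Let $r\ge(d+3)/2$, $L>0$ and $\delta\in(0,1)$. There are $\Lambda,c_0,C>0$, depending only on $d,r,L,\delta$, such that the following holds for every $g\in\mathcal G_r(L)$, every $\mu$ and every $n$. Put*

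$$\varepsilon_n=\frac1n+\frac{\nu}{\sqrt n}.$$

*Take a ReLU residual DeepONet with $m$ sensors and width $M$, where $\kappa(m,\mu)^2\le\varepsilon_n$ and $M\ge\max(m,1/\varepsilon_n)$. Train all branch weights by one pass of plain SGD over $n$ samples, with step $\eta=c_0/(n\varepsilon_n)$. Then, with probability at least $1-\delta$,*

$$\frac1n\sum_{i=0}^{n-1}\operatorname{MSE}(G_{\theta^i})\le C\varepsilon_n .$$

The theorem needs no stability, identifiability or persistence of excitation. It also needs no good initial guess, since the network starts as the zero operator.

The proof rests on one observation. In the discounted norm, the feedback of the state on its own future is a small operator, even when the model is far from the truth. The gradient therefore always has a component pointing toward a good parameter. Exponential weights go back to Bielecki [3]. They are used to convexify residual functionals in inverse problems [4], and related causal weights are used to train physics-informed networks [5]. The inequality we obtain is the tangential cone condition of Hanke, Neubauer and Scherzer [6], which is usually available only near the solution. It implies a form of the weak quasi-convexity that Hardt, Ma and Recht [7] used to show that projected SGD learns a class of *linear* systems.

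Much of the later theory of operator learning leaves out the optimization error. Size and generalization bounds for DeepONets are given in [8]. General Lipschitz operators admit no algebraic learning rate [9], whereas holomorphic operators do; see the survey [10]. For evolution equations, Taniguchi and Sonoda [11] and Chandramoorthy, Sanz-Alonso and Waniorek [12] use the structure of a solver to bound the error of an empirical risk minimizer, which is assumed to be available. Gradient descent for neural operators has been analyzed in the kernel regime [13]. Theorem 6 shows that this regime cannot give an algebraic rate for (1).

Guarantees for gradient methods in nonlinear system identification, such as [14, 15], regress each state on the preceding observed state. This is impossible with one observation per trajectory. The convergence theorem for deep residual networks in [16] requires a small initial loss. Intermediate supervision is known to make deep compositions learnable [17, 18]. In particular, Daniely [18] trains a residual network layer by layer with all intermediate labels supplied. Here there is one label per input, and all layers are trained together. To our knowledge, no earlier result shows that backpropagation learns the class (1) at an algebraic rate.

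Section 2 defines the networks and the training. Section 3 gives the rates for every $r$ and the lower bounds. Section 4 treats hidden derivatives and a PDE, and then gives two barriers. Section 5 concludes. All proofs are in the appendices.

## 2 Methodology

### 2.1 Residual DeepONets

Let $x_j=j/m$ and $\sigma(x)=\max(x,0)$. The branch net is a residual network of depth $m$ that reads one sensor per layer:

$$h_0=0,\qquad z_j=(h_j,u(x_j)),\qquad b_j=f_{\theta_j}(z_j),\qquad h_{j+1}=h_j+b_j/m .$$

The trunk net is the fixed ReLU network $\tau_j(y)=\sigma(y-x_j)-\sigma(y-x_{j+1})$. The output is

$$G_\theta(u)(y)=\sum_{j=0}^{m-1}b_j\,\tau_j(y).$$

This is an unstacked DeepONet, and $G_\theta(u)(x_j)=h_j$. We write $|\cdot|$ for Euclidean and Frobenius norms, and set $\|\theta\|^2=\frac1m\sum_j|\theta_j|^2$. We use two kinds of block.

**ReLU blocks.** With $\tilde z=(z,1)$ and $\theta_j=(A_j,W_j)\in\mathbb R^{K\times M}\times\mathbb R^{M\times(d+1)}$, let

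$$f_{\theta_j}(z)=M^{-1/2}A_j\,\sigma(W_j\tilde z).$$

Initially $A_j^0=0$, and the rows of $W_j^0$ are independent and uniform on the unit sphere $\mathbb S^d$. Both matrices are trained.

**Trigonometric blocks.** By Gronwall's inequality, there is $S=S(d,L)\ge1$ such that $(s(t),u(t))\in[-S,S]^d$ for all solutions of (1). For an integer $N\ge1$, let $\varphi(z)$ be the vector of the $O(N)$ features

$$(1+|\omega|^2)^{-r/2}\cos\frac{\pi\,\omega\cdot z}{2S},\qquad (1+|\omega|^2)^{-r/2}\sin\frac{\pi\,\omega\cdot z}{2S},\qquad \omega\in\mathbb Z^d,\ |\omega|_\infty\le N^{1/d}.$$

Let $f_{\theta_j}(z)=\theta_j\varphi(z)$, with $\theta_j^0=0$. Each block is linear in its weights, but $G_\theta$ is not.

### 2.2 Data and training

The samples $(u_i,y_i,Y_i)$, $0\le i<n$, are independent copies of $(u,y,Y)$. Here $u\sim\mu$, the location $y$ is uniform and independent of $u$, and

$$\mathbb E[Y\mid u,y]=G(u)(y),\qquad \mathbb E\big[|Y-G(u)(y)|^2\mid u,y\big]\le\nu^2 .$$

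Let $B_j=\partial_sf_{\theta_j}(z_j)$ and $P_j=\partial_{\theta_j}f_{\theta_j}(z_j)$, with the convention $\sigma'(0)=0$. The chain rule gives the derivative $v=J_\theta\vartheta$ of the output in a parameter direction $\vartheta$ as the solution of

$$v=\sum_j\big(B_jv(x_j)+P_j\vartheta_j\big)\tau_j . \tag{2}$$

Backpropagation computes the adjoint $J_\theta^*$. The update is

$$\theta^{i+1}=\Pi_{\mathcal C}\Big[\theta^i+\eta\,e^{-\Lambda y_i}J_{\theta^i}(u_i,y_i)^*\big(Y_i-G_{\theta^i}(u_i)(y_i)\big)\Big], \tag{3}$$

where $\Pi_{\mathcal C}$ is the projection onto a closed convex set $\mathcal C$. In Euclidean coordinates, this is SGD on $\frac12e^{-\Lambda y}|G_\theta(u)(y)-Y|^2$ with learning rate $m\eta$. We consider three variants.

- *Plain SGD:* there is no projection.
- *Projected SGD:* for trigonometric blocks, $\mathcal C$ is the set on which every block is $c$-Lipschitz.
- *Clipped SGD:* there is no projection, and $B_j$ is replaced in (2) by $B_j\min(1,c/\|B_j\|)$.

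A plain or clipped step costs a constant times the number of weights.

## 3 Number of samples for identifying nonlinear dynamic systems

We first explain the role of the discount, in continuous time and for blocks that are linear in $\theta$. Let $\theta^*$ be a good parameter, $e=G_{\theta^*}(u)-G_\theta(u)$ and $v=J_\theta(\theta^*-\theta)$. Then $e$ and $v$ solve linear equations with the *same* source:

$$e'-B^*e=(f_{\theta^*}-f_\theta)(G_\theta(u),u)=v'-Bv .$$

Here $B^*$ is a secant matrix of $f_{\theta^*}$. The matrices $B$ and $B^*$ are bounded, but need not be close. Integration has norm at most $2/\Lambda$ in $L^2(e^{-\Lambda t}dt)$, so $\|v-e\|\le\frac12\|e\|$ in that space when $\Lambda$ is large. Moving toward $\theta^*$ thus decreases the loss at a rate proportional to the loss.

Without the discount this fails. A planar rotation with unknown frequency $\theta$ has loss $2-2\sin(\theta-\theta^*)/(\theta-\theta^*)$, which has spurious local minima.

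To state the rates for all $r$, define

$$a_N^2=\begin{cases}N^{-2r/d},& d>2r,\\ \log(eN)/N,& d=2r,\\ 1/N,& d<2r,\end{cases}\qquad\qquad \mathcal R_n=\begin{cases}n^{-2r/(2r+d)},& d>2r,\\ \sqrt{\log n/n},& d=2r,\\ n^{-1/2},& d<2r.\end{cases}$$

**Theorem 2 (Upper bound).** *Let $r\ge1$ and $L>0$. There are $c,\Lambda,c_0,C>0$, depending only on $d,r,L$, with the following property. For every $g\in\mathcal G_r(L)$, every $\mu$, every $m$ and $1\le N\le n$, projected or clipped SGD with trigonometric blocks and $\eta=c_0/(na_N^2)$ satisfies*

$$\mathbb E\,\frac1n\sum_{i<n}\operatorname{MSE}(G_{\theta^i})\le C\Big(a_N^2+\frac{\nu^2N}{n}+\kappa(m,\mu)^2\Big).$$

For fixed $\nu>0$, the best $N$ gives $O(\mathcal R_n+\kappa^2)$. For $\nu=0$, the choice $N=n$ gives $O(a_n^2+\kappa^2)$. By convexity, Theorems 1 and 2 also bound the error of the averaged network $\frac1n\sum_iG_{\theta^i}$, which is a DeepONet with the same trunk.

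**Theorem 3 (Lower bound).** *Fix $r,L,K,q$ and $\nu>0$, and let the noise be $N(0,\nu^2I/K)$. Suppose that $d\ne2r$ or $r=1$. There is $c>0$ such that, for every large $n$, some law $\mu$ on finitely many step functions satisfies*

$$\inf_{\hat G}\ \sup_{g\in\mathcal G_r(L)}\mathbb P\big(\operatorname{MSE}(\hat G)\ge c\,\mathcal R_n\big)\ge\tfrac12 .$$

*The infimum is over all estimators, which may know $\mu$. If $d=2r\ge4$, the same holds with $n^{-1/2}$ in place of $\mathcal R_n$.*

So at a fixed positive noise level, Theorem 1 is minimax optimal, and Theorem 2 is optimal for Lipschitz systems of every dimension. The time variable does not enter the exponent, although $g$ may depend on it arbitrarily. For scalar Lipschitz systems, the factor $\sqrt{\log n}$ is necessary. It comes from the Ajtai–Komlós–Tusnády matching theorem [19].

## 4 Further systems and barriers

In Sections 4.1 and 4.2 the model has continuous depth. That is, $G_\theta$ is the exact solution operator of a parametrized equation, and $J_\theta$ is its derivative. The unknown function ranges over a separable Hilbert space $\mathcal H$ continuously embedded in $C_b^p$, the space of functions with bounded continuous derivatives up to order $p$. Examples are a Sobolev space of high order and the span of finitely many sigmoidal or sinusoidal neurons.

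### 4.1 Pendulum-type systems with hidden derivatives

Consider the scalar equation

$$s^{(k)}=f(s,s',\dots,s^{(k-1)},u(t),t),\qquad s(0)=\dots=s^{(k-1)}(0)=0, \tag{4}$$

where only $s(y)$ is observed. Let $\theta=f\in\mathcal H\subset C_b^{k+1}$. After a cutoff outside the range of the solutions, this includes the forced pendulum of [2] when only the angle is measured.

**Theorem 4.** *Assume that $\|u\|_{C^{k-1}}\le U$ almost surely, and that some $\theta^*$ with $\|\theta^*\|\le R$ has $\operatorname{MSE}(G_{\theta^*})\le\varepsilon_n$. Then plain SGD from $\theta^0=0$, with $\eta=c_0/(n\varepsilon_n)$, satisfies the conclusion of Theorem 1. The constants $\Lambda,c_0,C$ depend only on $k,q,U,R,\delta$ and the embedding constant.*

The hypothesis on $\theta^*$ holds for every $n$ if the data come from (4) with $\|f\|\le R$.

### 4.2 Diffusion-reaction systems

On $\Omega=(0,1)^k$, with zero initial and Dirichlet data, consider

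$$\partial_ts=D\Delta s+f(s,u(x,t),x,t),\qquad t\in(0,1],$$

where $u$ is bounded and measurable. Both $D$ and $f$ are unknown. Let $\theta=(D,f)\in\mathcal C=[D_-,D_+]\times\mathcal H$, where $D_->0$ and $\mathcal H\subset C_b^2$. Each solution is observed at one uniform point $y=(x,t)$, and the weight in (3) is $e^{-\Lambda t}$.

**Theorem 5.** *Assume that some $\theta^*=(D^*,f^*)\in\mathcal C$ with $\|f^*\|\le R$ has $\operatorname{MSE}(G_{\theta^*})\le\varepsilon_n$. Then (3), started at $(D_+,0)$ with $\eta=c_0/(n\varepsilon_n)$, satisfies the conclusion of Theorem 1. The constants depend only on $k,D_\pm,R,\delta$ and the embedding constant.*

The projection acts only on the scalar $D$. An error in $D$ is not made small by discounting, so the proof uses an additional energy identity. The ratio $D_+/D_-$ may be arbitrarily large.

### 4.3 Two barriers

Call an estimator a *kernel method* if its output lies in a linear space of dimension at most $n$ that is chosen without seeing the labels. This covers ridge regression and gradient descent from zero with any kernel, including a neural tangent kernel.

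**Theorem 6.** *Fix $r\ge1$ and $L>0$, and let $K=q=1$.*

*(i) There is one law $\mu$, with $\kappa(m,\mu)^2\le C/m$, such that every kernel method satisfies $\sup_{g\in\mathcal G_r(L)}\mathbb E\operatorname{MSE}\ge c(\log n)^{-2r-2}$ for all $n\ge2$, even without noise.*

*(ii) Suppose that all observations are made at $y=1$, with $\nu\le1$, and that the inputs are step functions on $3N$ equal intervals. If an algorithm learns $G(u)(1)$ to mean squared error $\varepsilon$ in time $\operatorname{poly}(N,1/\varepsilon)$, for all such input laws and all $g\in\mathcal G_r(L)$, then parities on $N$ uniform bits with noise rate $1/4$ are learnable in polynomial time.*

*(iii) The conclusion of (ii) also holds for $K=2$ and uniform $y$, if only the second component of the state is observed and predicted.*

Part (i) shows that Theorem 1 is not a kernel phenomenon. Each ReLU block stays close to its linearization, but their composition does not.

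Learning parities with noise is widely conjectured to be hard [20]. Under that conjecture, part (ii) shows that the scattered output locations of [2] are essential for efficient training. With scattered locations the final state is learned as well: averaging a predictor over $y\in[1-h,1]$ predicts $G(u)(1)$ with error $O(\operatorname{MSE}/h+h^2)$. Under the same conjecture, part (iii) shows that Theorem 4 cannot be extended to arbitrary hidden states in (1).

## 5 Conclusion

With a loss discounted in time, backpropagation learns the solution operator of a nonlinear dynamic system from one observation per trajectory. With noise, it does so at the minimax rate for both Lipschitz and sufficiently smooth systems.

The results concern a residual branch net and a fixed trunk, and do not cover the fully connected sub-networks or the Adam optimizer used in [2]. The horizon is fixed. Our constants contain the factor $e^\Lambda$, so they grow very quickly with $L$ and, in the high-probability statements, with $1/\delta$. Natural next questions are to obtain polynomial dependence on the horizon for stable systems, and to close the gap of $\sqrt{\log n}$ when $d=2r\ge4$.

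## Appendix A. Convergence of SGD

Write $\langle F,F'\rangle_\Lambda=\mathbb E[e^{-\Lambda t}F(u)(y)\cdot F'(u)(y)]$, where $t$ is the time coordinate of $y$. Then

$$\|F-G\|_\Lambda^2\le\operatorname{MSE}(F)\le e^\Lambda\|F-G\|_\Lambda^2 .$$

The next lemma adapts the standard distance argument for SGD, as used in [7].

**Lemma 7.** *Let $\theta^0,\theta^*\in\mathcal C$ and $\rho\in(0,\infty]$, and suppose that $\operatorname{MSE}(G_{\theta^*})\le\varepsilon$. Assume the following for every $\theta\in\mathcal C$ with $\|\theta-\theta^*\|\le\rho$, where $e=G_{\theta^*}-G_\theta$.*

*(a) $\|J_\theta(u,y)\|\le\Gamma$ almost surely.*

*(b) $J_\theta(\theta^*-\theta)=v_1+v_2$, where $\langle v_1,e\rangle_\Lambda\ge2\gamma\|e\|_\Lambda^2$, $\|v_1\|_\Lambda\le\|e\|_\Lambda/\gamma$ and $\|v_2\|_\Lambda^2\le\varepsilon$.*

*Let $\eta\Gamma^2\le\gamma$, and let $T$ be the first $i$ with $\|\theta^i-\theta^*\|>\rho$. There is $C_\gamma$, depending only on $\gamma$, such that with $Q=\|\theta^0-\theta^*\|^2+2C_\gamma n\eta\varepsilon+n\eta^2\Gamma^2\nu^2$,*

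$$\mathbb P(T\le n)\le\frac Q{\rho^2},\qquad \mathbb E\sum_{i<n\wedge T}\operatorname{MSE}(G_{\theta^i})\le\frac{e^\Lambda Q}{\gamma\eta}.$$

*Proof.* We have $\|G-G_\theta-e\|_\Lambda\le\sqrt\varepsilon$, and hence $\|G-G_\theta\|_\Lambda^2\le\frac32\|e\|_\Lambda^2+3\varepsilon$. By (b) and Young's inequality,

$$\begin{aligned}\langle J_\theta(\theta^*-\theta),G-G_\theta\rangle_\Lambda&\ge2\gamma\|e\|_\Lambda^2-(1+\gamma^{-1})\sqrt\varepsilon\,\|e\|_\Lambda-\varepsilon\\&\ge\gamma\|G-G_\theta\|_\Lambda^2-C_\gamma\varepsilon .\end{aligned}$$

Put $\Delta_i=\|\theta^i-\theta^*\|^2$ and $\mathcal E_i=\|G-G_{\theta^i}\|_\Lambda^2$. The projection does not increase the distance to $\theta^*$. Expand the square in (3) and take the conditional expectation $\mathbb E_i$ over the $i$th sample. On $\{i<T\}$,

$$\begin{aligned}\mathbb E_i\Delta_{i+1}&\le\Delta_i-2\eta(\gamma\mathcal E_i-C_\gamma\varepsilon)+\eta^2\Gamma^2(\mathcal E_i+\nu^2)\\&\le\Delta_i-\eta\gamma\mathcal E_i+2C_\gamma\eta\varepsilon+\eta^2\Gamma^2\nu^2 .\end{aligned}$$

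Summing gives $\mathbb E\Delta_{n\wedge T}+\eta\gamma\,\mathbb E\sum_{i<n\wedge T}\mathcal E_i\le Q$. Both claims follow, since $\Delta_{n\wedge T}>\rho^2$ on $\{T\le n\}$. ∎

**Corollary 8.** *Let $R>0$ and $\|\theta^0-\theta^*\|\le R$. Suppose that $\operatorname{MSE}(G_{\theta^*})\le\varepsilon$, (a) and (b) hold with $\rho^2=8R^2/\delta$ and $\varepsilon=C_1\varepsilon_n$. Take $\eta=c_0/(n\varepsilon_n)$, with $c_0$ small in terms of $R,C_1,\Gamma,\gamma$. Then, with probability at least $1-\delta/2$,*

$$\frac1n\sum_{i<n}\operatorname{MSE}(G_{\theta^i})\le\frac{8e^\Lambda R^2}{\delta\gamma c_0}\,\varepsilon_n .$$

*Proof.* We have $\eta\le c_0$ and $n\eta^2\nu^2\le c_0^2$. For small $c_0$ this gives $\eta\Gamma^2\le\gamma$ and $Q\le R^2+2C_\gamma C_1c_0+c_0^2\Gamma^2\le2R^2$. Thus $\mathbb P(T\le n)\le\delta/4$. Apply Markov's inequality at level $\delta/4$ to the stopped sum. ∎

## Appendix B. Proofs of Theorems 1 and 2

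### B.1 The cone inequality

In this subsection $u$ is fixed, and norms of functions are taken in $L^2([0,1],e^{-\Lambda y}dy)$. Let $\mathcal Ie(y)=\int_0^ye$. Young's convolution inequality, applied to $e^{-\Lambda y/2}e(y)$, gives $\|\mathcal I\|\le2/\Lambda$.

**Lemma 9.** *Let $\theta,\theta^*$ be any parameters, and let $\ell_j$ be the Lipschitz constant of $f_{\theta_j^*}$. Let $v$ solve (2) with $\vartheta=\theta^*-\theta$ and arbitrary matrices $B_j$. Assume one of the following.*

- *Both $(\|B_j\|)_j$ and $(\ell_j)_j$ have root mean square at most $c$, and $\Lambda\ge100c^2$.*
- *Both sequences are bounded by $c$, and $\Lambda\ge40c$.*

*Put $e=G_{\theta^*}(u)-G_\theta(u)$ and $E_j=P_j(\theta_j^*-\theta_j)-f_{\theta_j^*}(z_j)+f_{\theta_j}(z_j)$. Then $v=v_1+v_2$, where*

$$\|v_1-e\|\le\tfrac12\|e\|,\qquad \|v_2\|\le\frac5{4m}\sum_j|E_j| .$$

*Proof.* Consider the continuous functions $w$ that vanish at $0$ and are affine between consecutive sensors. On this space define $\mathcal N_Bw=\sum_jB_jw(x_j)\tau_j$.

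An affine function $p$ satisfies $p(1)=\int_0^1(6t-2)p(t)\,dt$. The function $6t-2$ has $L^2$ norm $2$ and maximum modulus $4$. After rescaling, for $j\ge1$,

$$\frac{|w(x_j)|^2}m\le4\int_{x_{j-1}}^{x_j}|w|^2,\qquad \frac{|w(x_j)|}m\le4\int_{x_{j-1}}^{x_j}|w| .$$

Also $0\le\tau_j(y)\le m^{-1}\mathbf 1_{\{x_j<y\}}$. In the first case, Cauchy–Schwarz gives $|\mathcal N_Bw(y)|^2\le4c^2\int_0^y|w|^2$, so $\|\mathcal N_B\|^2\le4c^2/\Lambda$ by Fubini's theorem. In the second case, $|\mathcal N_Bw|\le4c\,\mathcal I|w|$, so $\|\mathcal N_B\|\le8c/\Lambda$. In both cases $\|\mathcal N_B\|\le1/5$.

Let $z_j^*$ be the input of block $j$ under $\theta^*$. Then $z_j^*-z_j=(e(x_j),0)$. Choose matrices $B_j^*$ of rank at most one with $\|B_j^*\|\le\ell_j$ and

$$B_j^*e(x_j)=f_{\theta_j^*}(z_j^*)-f_{\theta_j^*}(z_j).$$

Then $\|\mathcal N_{B^*}\|\le1/5$ as well, and

$$(I-\mathcal N_{B^*})e=\sum_j(f_{\theta_j^*}-f_{\theta_j})(z_j)\,\tau_j=(I-\mathcal N_B)v-\sum_jE_j\tau_j .$$

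Set $v_2=(I-\mathcal N_B)^{-1}\sum_jE_j\tau_j$, which satisfies the stated bound. Then

$$v_1-e=(I-\mathcal N_B)^{-1}(\mathcal N_B-\mathcal N_{B^*})e,$$

and its norm is at most $\frac54\cdot\frac25\|e\|=\frac12\|e\|$. ∎

After averaging over $u$, the function $v_1$ satisfies the conditions in Lemma 7(b) with $\gamma=1/4$. Under the same assumptions, the discrete Gronwall inequality applied to (2) gives

$$\|J_\theta(u,y)\|\le e^c\max_j\|P_j\| . \tag{5}$$

### B.2 Discretization

Multiply $g$ by a smooth cutoff that equals $1$ on $[-S,S]^d$ and is supported in $(-2S,2S)^d$. This does not change $G$. Let $g_j(z)$ be the average of the resulting field over $t\in[x_j,x_{j+1}]$. Then $\|g_j\|_{W^{r,\infty}}\le C$.

**Lemma 10.** *Suppose that the Lipschitz constants $\ell_j$ of the blocks $f_{\theta_j^*}$ have mean at most $c$. Then, with $s=G(u)$,*

$$\operatorname{MSE}(G_{\theta^*})\le Ce^{2c}\Big(\kappa(m,\mu)^2+\mathbb E\,\frac1m\sum_j\big|(f_{\theta_j^*}-g_j)(s(x_j),u(x_j))\big|^2\Big).$$

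*Proof.* The solution $s$ is $C$-Lipschitz in time. Hence $s(x_{j+1})-s(x_j)$ differs from $m^{-1}g_j(s(x_j),u(x_j))$ by at most

$$\iota_j=Cm^{-2}+C\int_{x_j}^{x_{j+1}}|u(t)-u(x_j)|\,dt .$$

Let $h_j^*$ be the hidden states under $\theta^*$. Then

$$|h^*_{j+1}-s(x_{j+1})|\le\Big(1+\frac{\ell_j}m\Big)|h_j^*-s(x_j)|+\frac1m\big|(f_{\theta_j^*}-g_j)(s(x_j),u(x_j))\big|+\iota_j .$$

Iterate this, using $\prod_j(1+\ell_j/m)\le e^c$. Between sensors, $s$ differs from its linear interpolant by at most $C/m$. Squaring and averaging completes the proof. ∎

### B.3 Proof of Theorem 2

Extend $g_j$ with period $4S$. Let $f_{\theta_j^*}$ be its de la Vallée Poussin mean of coordinate degree at most $N^{1/d}$. These means have Fourier multipliers in $[0,1]$ and kernels bounded in $L^1$. They approximate $W^{r,\infty}$ functions uniformly with error $O(N^{-r/d})$. Therefore, for a constant $c=c(d,r,L)$,

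$$|\theta_j^*|\le C\|g_j\|_{H^r}\le C,\qquad \operatorname{Lip}(f_{\theta_j^*})\le c,\qquad \|f_{\theta_j^*}-g_j\|_\infty\le CN^{-r/d}\le Ca_N .$$

Use this $c$ for the projection or the clipping, and take $\Lambda=40c$. In both variants $\theta^*\in\mathcal C$, and the matrices used in (2) have norm at most $c$ for every $\theta\in\mathcal C$.

The blocks are linear in their weights, so $E_j=0$. By Lemmas 9 and 10, Lemma 7(b) holds with $\rho=\infty$, $\gamma=1/4$ and $\varepsilon=C(a_N^2+\kappa^2)$. Moreover,

$$\|P_j\|^2=|\varphi(z_j)|^2=\sum_{|\omega|_\infty\le N^{1/d}}(1+|\omega|^2)^{-r}\le CNa_N^2 .$$

By (5) we may take $\Gamma^2=CNa_N^2$. Then $\eta\Gamma^2=Cc_0N/n\le1/4$ for small $c_0$. Lemma 7 bounds the expected average error by

$$C\Big(\frac1{n\eta}+\varepsilon+\eta\Gamma^2\nu^2\Big)\le C\Big(a_N^2+\kappa^2+\frac{\nu^2N}n\Big).\qquad∎$$

### B.4 Proof of Theorem 1

**A good parameter.** We use the following fact from [21, Appendix D]. On $L^2(\mathbb S^d)$ with the uniform probability measure, the operator $p\mapsto\int p(w)\sigma(w\cdot{})\,dw$ multiplies spherical harmonics of even degree $k$ by a nonzero number of modulus comparable to $(1+k)^{-(d+3)/2}$. Hence, for $r\ge(d+3)/2$, every even $\psi\in H^r(\mathbb S^d)$ is the image of some $p$ with $\|p\|_{L^2}\le C\|\psi\|_{H^r}$.

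Define $\psi(\pm\tilde z/|\tilde z|)=g_j(z)/|\tilde z|$, and extend it by zero to the equator. It vanishes in a fixed neighborhood of the equator, so $\|\psi\|_{H^r}\le C$. By homogeneity of $\sigma$,

$$g_j(z)=\int p_j(w)\,\sigma(w\cdot\tilde z)\,dw,\qquad \|p_j\|_{L^2}\le C .$$

Let $A_j^*$ have columns $M^{-1/2}p_j(w)$, where $w$ runs over the rows of $W_j^0$. Put $\theta_j^*=(A_j^*,W_j^0)$. Over the initialization,

$$\mathbb E|A_j^*|^2\le C,\qquad \mathbb E|f_{\theta_j^*}(z)-g_j(z)|^2\le C|\tilde z|^2/M .$$

The true trajectories are bounded and independent of the initialization. Also $\ell_j\le|A_j^*|$, because $|W_j^0|=\sqrt M$. By Markov's inequality and Lemma 10, there is $R=R(d,r,L,\delta)\ge1$ such that, with probability at least $1-\delta/2$,

$$\|\theta^0-\theta^*\|=\|A^*\|\le R,\qquad \operatorname{MSE}(G_{\theta^*})\le C(M^{-1}+\kappa^2)\le C\varepsilon_n .$$

We condition on this event.

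**Bounds on a ball.** Put $\rho^2=8R^2/\delta$, and let $\|\theta-\theta^*\|\le\rho$. Then $\|A\|\le2\rho$ and $\|W-W^0\|\le\rho$. Since $M\ge m$, every layer satisfies

$$|A_j|\le2\rho\sqrt M,\qquad |W_j|\le(1+\rho)\sqrt M .$$

Consequently $\|B_j\|\le(1+\rho)|A_j|$ and $|f_{\theta_j}(z)|\le(1+\rho)|A_j||\tilde z|$. Put $c=2\rho(1+\rho)$ and $\Lambda=100c^2$. The first assumption of Lemma 9 then holds.

The discrete Gronwall inequality gives $|\tilde z_j|\le e^c\sqrt{q+1}$. Hence $\|P_j\|\le M^{-1/2}(|W_j|+|A_j|)|\tilde z_j|\le C$. By (5), Lemma 7(a) holds with a constant $\Gamma$.

**The remainder.** Write $\sigma'(W_j\tilde z_j)$ for the diagonal matrix of derivatives. A direct computation gives

$$E_j=M^{-1/2}\Big[A_j^*\big(\sigma(W_j\tilde z_j)-\sigma(W_j^0\tilde z_j)\big)+A_j\,\sigma'(W_j\tilde z_j)(W_j^0-W_j)\tilde z_j\Big].$$

Therefore $|E_j|\le M^{-1/2}(|A_j^*|+|A_j|)\,|W_j-W_j^0|\,|\tilde z_j|$. By Cauchy–Schwarz, $\frac1m\sum_j|E_j|\le CM^{-1/2}$.

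Lemma 9 now gives Lemma 7(b) with $\gamma=1/4$ and $\varepsilon=C\varepsilon_n$. Corollary 8, with $\mathcal C$ the whole parameter space, completes the proof. ∎

## Appendix C. Proof of Theorem 3

Let $\bar a_N=a_N$, except that $\bar a_N=N^{-1/2}$ when $d=2r\ge4$. Let $\mathbf e_1,\dots,\mathbf e_K$ be the standard basis of $\mathbb R^K$.

**Lemma 11.** *For every large $N$ there are step inputs $u_1,\dots,u_N$, points $s_i\in\mathbb R^K$ and a number $a\asymp\bar a_N$ with the following property. For each $\xi\in\{\pm1\}^N$, some $g_\xi\in\mathcal G_r(L)$ has a solution operator $G_\xi$ such that $G_\xi(u_i)$ does not depend on $\xi$ on $[0,\frac12]$, and*

$$\big|G_\xi(u_i)(y)-s_i-a\xi_i(y-\tfrac12)\mathbf e_1\big|\le a/8\qquad\text{for }y\in[\tfrac12,1]. \tag{6}$$

*Proof.* Put $\lambda=\min(L,1/16)$, and let $x$ denote the first component of the input. Split $[0,\frac12)$ into $K$ equal intervals, and set $g=\lambda x\,\mathbf e_k$ on the $k$th one. A step input can then steer $s(\frac12)$ to any point of $[0,\ell]^K$, where $\ell=\lambda/(2K)$. It remains to define the field and the inputs on $[\frac12,1]$.

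**The case $d>2r$.** Choose $2h$-separated points $z_i=(s_i,\bar u_i)\in[0,\ell]^K\times[-1,1]^q$, with $h\asymp N^{-1/d}$ and $h\le1$. Let $u_i=\bar u_i$ on $[\frac12,1]$. Let $\psi$ be smooth, supported in the unit ball, and equal to $1$ on the ball of radius $\frac12$. Set

$$g_\xi=a\,\mathbf e_1\sum_i\xi_i\,\psi\big((z-z_i)/h\big),\qquad a=c\,h^r .$$

For small $c$, this field belongs to $\mathcal G_r(L)$. The $i$th trajectory moves by at most $a/2\le h/2$, so (6) holds with zero error.

**The case $d\le2r$: a duality argument.** Let $X=(X_1,\dots,X_N)$ have independent coordinates, uniform on $[-1,1]$. Below we exhibit numbers $s_i\in[0,\ell]$, identified with $s_i\mathbf e_1$, and a compact, convex, symmetric set $\mathcal F$ of $1$-Lipschitz functions on $\mathbb R\times[-1,1]$, bounded by $2$, such that

$$\mathbb E\,H_X(\alpha)\ge2b|\alpha|_1\quad\text{for all }\alpha\in\mathbb R^N,\qquad H_X(\alpha)=\max_{f\in\mathcal F}\sum_i\alpha_if(s_i,X_i), \tag{7}$$

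where $b\asymp\bar a_N$. Assume this for now.

The functions $H_X$ are uniformly Lipschitz, so the law of large numbers holds uniformly on $\{|\alpha|_1=1\}$. Hence there are $X^1,\dots,X^P$ with $\frac1P\sum_lH_{X^l}(\alpha)\ge b|\alpha|_1$ for all $\alpha$. The left side is the support function of the compact convex set

$$\Big\{\Big(\frac1P\sum_lf_l(s_i,X_i^l)\Big)_{i\le N}: f_1,\dots,f_P\in\mathcal F\Big\}.$$

This set therefore contains $[-b,b]^N$. For each $\xi$, choose $f_1^\xi,\dots,f_P^\xi$ representing $b\xi$.

Divide $[\frac12,1]$ into equal cycles, each with $P$ equal slots. In slot $l$, let the first component of $u_i$ be $X_i^l$, and let $g_\xi=\lambda f_l^\xi(s\cdot\mathbf e_1,x)\,\mathbf e_1$. Put $a=\lambda b$.

Freeze the state at $s_i$. The integral of the first component of the field from $\frac12$ to $y$ then equals $a\xi_i(y-\frac12)$ at the end of every cycle. With sufficiently many cycles, it is within $a/16$ of this value for every $y$.

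Let $\Delta$ be the largest distance of the true trajectory from $s_i$ on $[\frac12,1]$. Unfreezing the state changes the integral by at most $\lambda\Delta/2$. So $\Delta\le a+\lambda\Delta/2$, which gives $\Delta\le2a$. The change is thus at most $\lambda a\le a/16$, and (6) follows.

**Proof of (7) with $b\asymp N^{-1/2}$.** Take $s_i=0$ and $\mathcal F=\{\beta x:|\beta|\le1\}$. The resulting fields are linear in the input, so they lie in every $\mathcal G_r(L)$. Khintchine's inequality gives

$$\mathbb E\Big|\sum_i\alpha_iX_i\Big|\ge c|\alpha|_2\ge cN^{-1/2}|\alpha|_1 .$$

**Proof of (7) with $b\asymp\sqrt{\log N/N}$, for $r=K=q=1$.** Take $s_i=\ell i/N$. Let $\mathcal F$ consist of the $1$-Lipschitz $f$ that are $\ell$-periodic in $s$ and satisfy $\int_{-1}^1f(s,x)\,dx=0$ for each $s$. Extending them constantly in $x$ outside $[-1,1]$ gives fields in $\mathcal G_1(L)$. With independent uniform signs $\zeta_i$, define

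$$\Phi(\alpha)=\mathbb E\max_{f\in\mathcal F}\sum_i\zeta_i\alpha_if(s_i,X_i).$$

The summands in $H_X$ are independent and centered, so symmetrization gives $\mathbb EH_X\ge\Phi/2$. The function $\Phi$ is convex and homogeneous. It is invariant under sign changes of the coordinates and, by periodicity, under cyclic shifts. Averaging over the shifts gives $\Phi(\alpha)\ge|\alpha|_1\Phi(\frac1N,\dots,\frac1N)$. It remains to bound the last factor.

By [19], two independent samples of $N$ uniform points in a square have expected minimal average matching distance at least $c\sqrt{\log N/N}$. By an affine change of variables, the same holds in $[0,\ell]\times[-1,1]$. Let $Z_i$ be independent uniform points in this rectangle. Kantorovich duality and symmetrization give

$$\mathbb E\sup_f\frac1N\sum_i\zeta_if(Z_i)\ge c\sqrt{\log N/N}, \tag{8}$$

where $f$ ranges over the $1$-Lipschitz functions vanishing at the origin.

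For such an $f$, put $\psi_1(x)=f(\ell,x)-f(0,x)$. Let $\psi_2(s)$ be the mean over $x$ of $f(s,x)-s\psi_1(x)/\ell$. Then $f-s\psi_1/\ell-\psi_2$ extends periodically to an element of $5\mathcal F$. The functions $\psi_1,\psi_2$ are uniformly bounded $2$-Lipschitz functions of one variable. By Dudley's entropy bound, their contribution to (8) is $O(N^{-1/2})$. So for large $N$, (8) holds for $\mathcal F$ with a smaller constant.

Finally, order the $Z_i$ by their first coordinates. The second coordinates and the signs remain independent with the same laws. Replacing the $i$th first coordinate by $\ell i/N$ changes the expectation by $O(N^{-1/2})$. Hence $\Phi(\frac1N,\dots,\frac1N)\ge c\sqrt{\log N/N}$ for large $N$. ∎

*Proof of Theorem 3.* Let $\mu$ be uniform on $u_1,\dots,u_N$. The Varshamov–Gilbert bound [22, Lemma 2.9] provides $2^{N/8}$ sign vectors with pairwise Hamming distance at least $N/8$.

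If $\xi_i\ne\xi_i'$, then (6) gives $|G_\xi(u_i)(y)-G_{\xi'}(u_i)(y)|\ge a/4$ for $y\ge\frac34$. The corresponding operators therefore have pairwise squared $L^2$ distances at least $a^2/512$. They differ by at most $2a$ on the support of $\mu$, so the Kullback–Leibler divergences between the laws of the data are at most $2Kna^2/\nu^2$.

Suppose that $N$ is large and $N\ge Cn\bar a_N^2$, with $C$ large. By Fano's inequality, every estimator then has $\operatorname{MSE}\ge a^2/2048$ with probability at least $\frac12$ for one of these operators. The least such $N$ has $\bar a_N^2\asymp\mathcal R_n$, or $\bar a_N^2\asymp n^{-1/2}$ when $d=2r\ge4$. ∎

## Appendix D. Proofs of Theorems 4 and 5

In both proofs we verify Lemma 7(a) and (b), with $v_2=0$, on the ball required by Corollary 8. In Theorem 5 we use $R+D_+$ in place of $R$. On that ball, $f$ and $f^*$ are bounded in $C_b^p$ independently of $\Lambda$. Fix $u$, and write $s=G_\theta(u)$, $e=G_{\theta^*}(u)-s$ and $v=J_\theta(\theta^*-\theta)$. Norms and inner products carry the weight $e^{-\Lambda t}$.

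### D.1 Proof of Theorem 4

Let $\mathbf s=(s,\dots,s^{(k-1)})$, and define $\mathbf s^*$ likewise for $\theta^*$. By (4) and repeated differentiation, both are bounded in $C^k[0,1]$. For $0\le l<k$, let $\partial_l$ be the derivative in the argument $s^{(l)}$, and put

$$B_l=\partial_lf(\mathbf s,u,t),\qquad B_l^*=\int_0^1\partial_lf^*\big(\mathbf s+\lambda(\mathbf s^*-\mathbf s),u,t\big)\,d\lambda .$$

These coefficients are bounded in $C^{k-1}[0,1]$. The derivative $w=J_\theta\vartheta$ solves $w^{(k)}-\sum_lB_lw^{(l)}=\vartheta(\mathbf s,u,t)$ with zero initial data. Gronwall's inequality gives (a). Moreover,

$$e^{(k)}-\sum_lB_l^*e^{(l)}=(f^*-f)(\mathbf s,u,t)=v^{(k)}-\sum_lB_lv^{(l)} .$$

Use the identity $Bw^{(l)}=\sum_{i=0}^l(-1)^i\binom li(B^{(i)}w)^{(l-i)}$ and integrate $k$ times. The boundary terms vanish because the initial data are zero. We obtain $(I-\mathcal N_{B^*})e=(I-\mathcal N_B)v$, where now

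$$\mathcal N_Bw=\sum_{l<k}\sum_{i\le l}(-1)^i\binom li\,\mathcal I^{\,k-l+i}\big(B_l^{(i)}w\big).$$

Every term contains at least one integration and no derivative of $w$. Thus $\|\mathcal N_B\|,\|\mathcal N_{B^*}\|\le C/\Lambda\le1/5$ for large $\Lambda$. As in Lemma 9, $\|v-e\|\le\frac12\|e\|$. This gives (b) with $\gamma=1/4$. ∎

### D.2 Proof of Theorem 5

Let $V_DF(t)=\int_0^te^{D(t-t')\Delta}F(t')\,dt'$, so that $s=V_Df(s,u,\cdot)$. The heat semigroup is a contraction on $L^2(\Omega)$, so $\|V_D\|\le2/\Lambda$.

By odd reflection, the semigroup acts by convolution with the Gaussian kernel on $\mathbb R^k$. By scaling, the $j$th derivative of this kernel in $D$ has $L^1$ norm $C_{j,k}D^{-j}$, independently of time. Hence $D\mapsto V_D$ is smooth as a family of operators on $L^\infty$, with derivatives bounded on $[D_-,D_+]$.

Put $B=\partial_sf(s,u,\cdot)$. The Volterra operator $I-V_DB$ has a uniformly bounded inverse on $L^\infty$, by Gronwall's inequality. The implicit function theorem now shows that $\theta\mapsto s$ is differentiable into $L^\infty$, with uniformly bounded derivative. This proves (a).

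Expansion in eigenfunctions shows that $\partial_tV_DF$ and $\Delta V_DF$ lie in $L^2$ whenever $F$ does, and that $\partial_DV_D=V_D\Delta V_D$. This justifies the following computations. With a bounded secant coefficient $B^*$ of $f^*$,

$$(\partial_t-D^*\Delta-B^*)e=(D^*-D)\Delta s+(f^*-f)(s,u,\cdot)=(\partial_t-D\Delta-B)v .$$

Apply $V_D$, and put $\beta=D^*/D$ and $w=V_D(-D\Delta e)$. Then

$$v=\bar v+V_D(Bv-B^*e),\qquad \bar v=e+(\beta-1)w . \tag{9}$$

Let $\mathcal A=-D\Delta$. Since $\partial_tw=\mathcal A(e-w)$ and $w(0)=0$, integration by parts in time gives

$$\langle w,e-w\rangle=\frac12\int_0^1e^{-\Lambda t}\,\frac d{dt}\|\mathcal A^{-1/2}w(t)\|_{L^2(\Omega)}^2\,dt\ \ge\ 0 .$$

Thus $\|w\|^2\le\langle w,e\rangle$. It follows that $\|w\|\le\|e\|$ and $0\le\langle w,e\rangle\le\|e\|^2$. With $\gamma=D_-/(4D_+)$, we obtain

$$\langle\bar v,e\rangle\ge\min(1,\beta)\|e\|^2\ge4\gamma\|e\|^2,\qquad \|\bar v\|\le\max(2,\beta)\|e\|\le\frac{\|e\|}{2\gamma}.$$

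By (9), $\|v-\bar v\|\le C\Lambda^{-1}(\|v\|+\|e\|)$. For large $\Lambda$ this implies $\|v-\bar v\|\le2\gamma\|e\|$. Hence $\langle v,e\rangle\ge2\gamma\|e\|^2$ and $\|v\|\le\|e\|/\gamma$, which is (b). ∎

## Appendix E. Proof of Theorem 6

**The systems.** Divide each third of $[0,1]$ into $N$ equal cells. For $\beta\in\{0,1\}^N$, let $u_\beta$ equal $\beta_k$ on the $k$th cell of the first and of the last third, and $0$ on the middle third. Let $\mu_N$ be the law of $u_\beta$ for uniform $\beta$. For $I\subset\{1,\dots,N\}$, write $\chi_I(\beta)=(-1)^{\sum_{k\in I}\beta_k}$.

Put $\lambda=\min(L,1)$, $h=\lambda/(3N)$ and $a=ch^r$. Let $\psi$ be smooth and $2$-periodic, with $\psi=(-1)^j$ within distance $\frac14$ of each integer $j$. Define

$$g_I=\begin{cases}\lambda u&\text{on the cells }k\in I\text{ of the first third},\\ 3a\,\psi(s/h)&\text{on the middle third},\\ -\lambda u&\text{on the cells }k\in I\text{ of the last third},\\ 0&\text{elsewhere.}\end{cases}$$

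For small $c$ we have $g_I\in\mathcal G_r(L)$ and $a\le h/4$. The first third produces $s=h\sum_{k\in I}\beta_k$. The middle third adds exactly $a\chi_I(\beta)$. The last third removes the sum again. Thus $G_I(u_\beta)(y)-a\chi_I(\beta)$ is linear in $\beta$ for $y\ge\frac23$, and $G_I(u_\beta)(1)=a\chi_I(\beta)$.

**(i)** We use a standard dimension argument; see [23]. Let $N=\lceil\log_2n\rceil+3$. In $L^2(\mu_N\otimes dy)$, the functions $a\chi_I\mathbf 1_{\{y\ge2/3\}}$ with $|I|\ge2$ are orthogonal and have squared norm $a^2/3$. There are $2^N-N-1\ge4n$ of them. The orthogonal projection of $G_I$ onto their span is the function with index $I$.

The projection of the estimator lies in a space of dimension at most $n$, whose law does not depend on $I$. By Bessel's inequality, its squared error averaged over $I$ is at least $\frac{a^2}3(1-\frac14)=a^2/4$.

Now take $\mu$ proportional to $\sum_{N\ge1}N^{-2}\mu_N$. The error under $\mu$ is at least $cN^{-2}a^2\ge c(\log n)^{-2r-2}$. Also

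$$\kappa(m,\mu)^2\le m^{-2}+\sum_NN^{-2}\min(1,3N/m)^2\le C/m .$$

**(ii)** Let $(\beta,\ell)$ be a noisy parity example, so that $\ell=\chi_I(\beta)$ with probability $\frac34$ and $\ell=-\chi_I(\beta)$ otherwise. Then $Y=2a\ell$ has conditional mean $G_I(u_\beta)(1)$ and variance $3a^2\le1$. It is therefore a valid label. Run the algorithm with $\varepsilon=a^2/100$, so that $1/\varepsilon$ is polynomial in $N$.

The sign of its predictor agrees with $\chi_I$ on at least $99\%$ of the inputs. Compare these signs at a uniform $\beta$ and at $\beta$ with bit $k$ flipped. This decides whether $k\in I$ with error probability at most $2\%$. Majority votes then recover $I$ in polynomial time.

**(iii)** Keep the sum in the first component $s_1$, and let $3a\psi(s_1/h)$ drive the second component during the middle third. Then $s_2(y)=a\chi_I(\beta)\phi(y)$, where $\phi(y)=\min(1,\sigma(3y-1))$. The labels $2a\ell\phi(y)$ are valid for uniform $y$. Run the algorithm with $\varepsilon=a^2/300$, and evaluate its predictor at a uniform $y\in[\frac23,1]$. Its sign equals $\chi_I(\beta)$ with probability at least $99\%$, and we conclude as in (ii). ∎
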